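# A Short Proof of Equilibrium Existence and Uniqueness in Homogeneous Epidemic Networks with Strategic Link Formation

Claude

*Autonomous unpublished manuscript*

**Abstract.** When agents choose how many links to form during an epidemic, their choices and the infection level determine each other. Xu (2016) studied this feedback in a mean-field Susceptible-Infected-Susceptible model with identical, foresighted agents. The main theorem assumes that the utility of links is strictly concave and peaks above the epidemic threshold. It states that the game has exactly one conjectural equilibrium, which is symmetric, solves an explicit equation, and keeps the infection alive. This paper gives a shorter, self-contained proof of the full theorem. Existence comes from one tangent line. Uniqueness comes from multiplying two optimality inequalities, in which the utility function cancels. Under the same assumptions, the argument also gives exponential convergence of the best response dynamics.

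**Index Terms:** SIS epidemics, link formation, conjectural equilibrium, revealed preference.

## I. Introduction

Each link in a network brings its owner both a benefit and a risk of infection. Self-interested agents respond to the infection level when they choose their links, and those links in turn set the infection level. Xu [1] modeled this as a game among foresighted agents in a Susceptible-Infected-Susceptible (SIS) epidemic. The main result, Theorem 1 of [1], concerns identical agents with a strictly concave utility who would, without any risk, form more links than the epidemic threshold. It says that the equilibrium exists, is unique and symmetric, and has a positive infection level.

The proof in [1] has four stages. It first constructs the best response to every positive infection level, by differentiating the long-term utility and then differentiating the resulting numerator. It then deduces symmetry and substitutes the steady state. Next it shows that the resulting equation has a single root, by differentiating $u/u'-a$, where $u$ is the utility, and comparing the two sides near their poles. Finally it excludes the infection-free state by a separate argument.

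The proof given here keeps the steady state formula and the intermediate value theorem. It replaces the rest with two observations:

- The equilibrium equation says that a certain line is tangent to $u$. Every root above the threshold is therefore an equilibrium, and no best response function has to be constructed.
- If two actions are optimal at two infection levels, then $u$ cancels from the product of the two optimality inequalities. What remains says that more infection never leads to more links. Two equilibria therefore cannot have different infection levels.

Neither $u''$ nor the derivative of the long-term utility appears. Symmetry and the infection-free state need no arguments of their own, and the root above the threshold is unique because the equilibrium is.

Section II credits earlier work and Section III recalls the model. Section IV proves the one fact needed about the epidemic. Section V proves the theorem and the convergence result, and Section VI concludes.

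## II. Related Work

The model, Theorem 1 and the convergence asserted in Theorem 2 are due to Xu [1]. We know of no earlier proof of Theorem 1 other than the one given there. Related models with reinfection include the public avoidance model of Chen et al. [2] and the steady state distancing and vaccination model of Avery, Chen and McAdams [3].

The tools used below are classical. Comparing two optimality inequalities is the revealed preference argument of monotone comparative statics, and Proposition 2 is an instance of the principle developed by Topkis [4] and by Milgrom and Shannon [5]. Monotonicity is also a standard route to uniqueness in mean field games, as in Lasry and Lions [6]. The closest general argument is that of Light and Weintraub [7], who rule out two ordered equilibria in discrete-time games with single-valued optimal strategies. Certifying the maximum of a ratio by a supporting line is familiar from fractional programming [8] and from the marginal value theorem [9]. The substitution $1/\theta$ is the textbook way to solve the logistic equation.

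The contribution of this paper is to combine these tools into a shorter proof. No result from the cited works is assumed.

## III. Model

### A. Setting

The setting is that of [1]. There is a continuum of identical agents, each either healthy or infected. The system state $\theta^t\in[0,1]$ is the infected fraction at time $t$. A healthy agent who forms $a\in[0,\infty)$ links earns utility at rate $u(a)$ and is infected at rate $\beta\theta^t a$. An infected agent earns nothing and is cured at rate $\delta$. Utility is discounted at rate $\rho$. The constants $\beta,\delta,\rho$ are positive, and $a_c=\delta/\beta$ is the critical number of links.

We assume the following throughout.

**Assumption.** The function $u$ is strictly concave and continuously differentiable, $u(0)=0$, and $u$ attains its maximum at a point $W>a_c$.

In particular $u(W)>0$, $u'(W)=0$, and $u'>0$ on $[0,W)$. The assumption holds in [1], where $u(a)=b(a)-c_0a$ with $b(0)=0$ and $b''<0$, the maximizer is $W$, and $W>a_c$ is imposed from Section IV-A onward. The last condition is necessary for the theorem, since no agent wants more than $W$ links.

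### B. Strategy and long-term utility

The strategy of agent $i$ is the number $a_i$ of links that it forms while healthy. Suppose that an agent plays $a$ and believes the state to be constantly $\theta$. Holding times are exponential, so its long-term utilities when healthy and when infected satisfy

$$
U_H=\frac{u(a)+\beta\theta a\,U_I}{\rho+\beta\theta a},\qquad U_I=\frac{\delta}{\rho+\delta}\,U_H .
$$

Eliminating $U_I$ gives

$$
U_H(a\mid\theta)=\frac{\rho+\delta}{\rho}\cdot\frac{u(a)}{\ell_\theta(a)},
\qquad\text{where}\quad \ell_\theta(a)=\rho+\delta+\beta\theta a>0. \tag{1}
$$

A *best response to $\theta$* is thus a maximizer of $u/\ell_\theta$ on $[0,\infty)$.

Let $\bar a^t$ be the average number of links formed by the agents who are healthy at time $t$. Summing infections and cures over the population gives

$$
\dot\theta^t=\beta\,\bar a^t\,\theta^t(1-\theta^t)-\delta\,\theta^t, \tag{2}
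$$

where the first term is zero if nobody is healthy. Since $\theta^t\ge\theta^0e^{-\delta t}$, a positive state stays positive.

### C. Solution concept

**Definition 1** ([1]). A strategy profile $\boldsymbol a=(a_i)$ and a state $\theta\in[0,1]$ form a *conjectural equilibrium* (CE) if

1. every $a_i$ is a best response to $\theta$, and
2. under $\boldsymbol a$, the state $\theta^t$ tends to $\theta$ from every $\theta^0>0$.

The profile is not assumed to be symmetric, and $\theta=0$ is allowed.

## IV. Epidemics Under Fixed Strategies

For $a\ge a_c$, write $\theta(a)=1-a_c/a$. As $a$ ranges over $(a_c,\infty)$, this takes every value in $(0,1)$.

**Proposition 1.** *Let $a>a_c$ and $\theta^0>0$. If $a_i\le a$ for all $i$, then $\limsup_{t\to\infty}\theta^t\le\theta(a)$. If $a_i\ge a$ for all $i$, then $\liminf_{t\to\infty}\theta^t\ge\theta(a)$.*

*Proof.* Put $\kappa=\beta a-\delta>0$ and $z(t)=1/\theta^t-1/\theta(a)$. Since $\kappa/\theta(a)=\beta a$, equation (2) becomes

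$$
\dot z+\kappa z=\beta\,(a-\bar a^t)\,\frac{1-\theta^t}{\theta^t}. \tag{3}
$$

If all $a_i\le a$, the right side is nonnegative. Then $z(t)\ge z(0)e^{-\kappa t}$, so $\liminf 1/\theta^t\ge1/\theta(a)$. If all $a_i\ge a$, then likewise $z(t)\le z(0)e^{-\kappa t}$, so $\limsup 1/\theta^t\le1/\theta(a)$. ∎

In particular, if every agent plays the same $a>a_c$, then $\theta^t\to\theta(a)$.

## V. Epidemics with Strategic Agents

### A. Conjectural equilibrium

Proposition 1 shows that a higher infection level needs more links to sustain it. The next proposition shows that the agents' incentives point the other way.

**Proposition 2.** *If $x$ is a best response to $\theta$ and $x'$ is a best response to $\theta'$, then $(\theta'-\theta)(x'-x)\le0$.*

*Proof.* By optimality,

$$
\frac{u(x)}{\ell_\theta(x)}\ge\frac{u(x')}{\ell_\theta(x')},
\qquad
\frac{u(x')}{\ell_{\theta'}(x')}\ge\frac{u(x)}{\ell_{\theta'}(x)} .
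$$

Both $u(x)$ and $u(x')$ are positive, because a best response does at least as well as $W$. Multiplying the inequalities and canceling $u(x)u(x')$ gives

$$
0\le \ell_\theta(x')\,\ell_{\theta'}(x)-\ell_\theta(x)\,\ell_{\theta'}(x')
=-(\rho+\delta)\,\beta\,(\theta'-\theta)(x'-x). \qquad ∎
$$

**Theorem 1** (Xu [1, Theorem 1]). *Under the Assumption, the game has exactly one CE. In it, all agents play the same action $a^{CE}\in(a_c,W)$, and the state is $\theta^{CE}=\theta(a^{CE})>0$. The action $a^{CE}$ is the only positive solution of*

$$
\frac{u(a)}{u'(a)}-a=\frac{\rho+\delta}{\beta-\delta/a}. \tag{4}
$$

*Proof.* **Existence.** Since $\beta-\delta/a=\beta\theta(a)$, clearing denominators turns (4) into

$$
u'(a)\,\ell_{\theta(a)}(a)=\beta\,\theta(a)\,u(a). \tag{5}
$$

At $a=a_c$ the left side is positive and the right side is zero. At $a=W$ the left side is zero and the right side is positive. So (5) has a solution in $(a_c,W)$. The denominators of (4) are nonzero there, so it also solves (4).

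Now let $a>a_c$ be any solution of (4), and put $\theta^*=\theta(a)$ and $\lambda=u(a)/\ell_{\theta^*}(a)$. The line $\lambda\ell_{\theta^*}$ meets $u$ at $a$, and by (5) its slope $\lambda\beta\theta^*$ equals $u'(a)$. It is therefore the tangent to $u$ at $a$, and strict concavity gives

$$
u(x)<\lambda\,\ell_{\theta^*}(x)\qquad\text{for all }x\ne a .
$$

Hence $a$ is the only best response to $\theta^*$. If all agents play $a$, then $\theta^t\to\theta^*$ by Proposition 1. This is a CE.

**Uniqueness.** Suppose that two CEs have states $\theta<\theta'$. Choose $c>a_c$ with $\theta<\theta(c)<\theta'$. By Proposition 1, some agent plays $x<c$ in the first CE, and some agent plays $x'>c$ in the second. This contradicts Proposition 2. So every CE has state $\theta^*$, and every agent in it plays $a$, the only best response to $\theta^*$.

Each solution of (4) above $a_c$ yields a CE, so there is only one such solution. There is none in $(0,a_c)$, where the left side of (4) is positive by strict concavity and the right side is negative. At $a_c$ the right side is undefined. ∎

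*Remark.* The proof that all CEs have the same state uses only one property of $u$, namely that some action has positive utility. That conclusion therefore also holds for nonconcave utilities with this property, and for integer numbers of links. Existence and symmetry are not claimed in those settings.

### B. System dynamics and convergence

Suppose now that agents observe the state, and that at each time $t$ every healthy agent plays a best response to $\theta^t$. Theorem 2 of [1] says that the state then converges to $\theta^{CE}$. The two propositions give this with an explicit rate.

**Theorem 2.** *Under the Assumption, let $\kappa=\beta a^{CE}-\delta>0$. Every trajectory of the best response dynamics with $\theta^0>0$ satisfies*

$$
\left|\frac1{\theta^t}-\frac1{\theta^{CE}}\right|
\le e^{-\kappa t}\left|\frac1{\theta^0}-\frac1{\theta^{CE}}\right|
\qquad\text{for all }t\ge0 .
$$

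*Proof.* Identity (3) uses only (2), so it remains valid when actions vary in time. Take $a=a^{CE}$ in it. The function $z(t)$ has the sign of $\theta^{CE}-\theta^t$, so Proposition 2 gives $z(t)\,(a^{CE}-\bar a^t)\le0$. Multiplying (3) by $z$ yields $z\dot z+\kappa z^2\le0$. Thus $e^{2\kappa t}z(t)^2$ is nonincreasing. ∎

By (3), the bound is an equality when all agents constantly play $a^{CE}$. Responding to the observed state therefore brings $1/\theta^t$ to its limit at least as fast as playing the equilibrium action throughout.

## VI. Conclusions

For identical agents whose strictly concave utility peaks above the epidemic threshold, Xu's equilibrium theorem follows from a logistic comparison, a tangent line and the product of two inequalities. The proof also separates the roles of the hypotheses. Concavity provides existence and symmetry, while uniqueness of the infection level comes from the form of the denominator in (1).

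The extension in [1] to agents with different curing rates is not treated here. Proposition 2 applies to each type unchanged, but the epidemic is then a system of equations, and Proposition 1 would need a multi-type counterpart.

## References

[1] J. Xu, "Stochastic epidemic networks with strategic link formation," arXiv:1607.05699, 2016.

[2] F. Chen, M. Jiang, S. Rabidoux, and S. Robinson, "Public avoidance and epidemics: Insights from an economic model," *Journal of Theoretical Biology*, vol. 278, pp. 107–119, 2011.

[3] C. Avery, F. Chen, and D. McAdams, "Steady-state social distancing and vaccination," *American Economic Review: Insights*, vol. 6, no. 1, pp. 1–19, 2024.

[4] D. M. Topkis, "Minimizing a submodular function on a lattice," *Operations Research*, vol. 26, pp. 305–321, 1978.

[5] P. Milgrom and C. Shannon, "Monotone comparative statics," *Econometrica*, vol. 62, pp. 157–180, 1994.

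[6] J.-M. Lasry and P.-L. Lions, "Mean field games," *Japanese Journal of Mathematics*, vol. 2, pp. 229–260, 2007.

[7] B. Light and G. Y. Weintraub, "Mean field equilibrium: Uniqueness, existence, and comparative statics," arXiv:1903.02273, 2019.

[8] W. Dinkelbach, "On nonlinear fractional programming," *Management Science*, vol. 13, pp. 492–498, 1967.

[9] E. L. Charnov, "Optimal foraging, the marginal value theorem," *Theoretical Population Biology*, vol. 9, pp. 129–136, 1976.
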